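# Bandwidth and handicap thresholds for matrix classification problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tseng showed that recognizing $P$-, $P_0$-, column sufficient, semimonotone, strictly semimonotone, $R_0$-, and nondegenerate matrices is co-**NP**-complete. We determine the complexity of all seven problems at every fixed bandwidth. The first five are polynomially solvable at bandwidth 2 and co-**NP**-complete at bandwidth 3, even for integer entries of absolute value at most 10. The last two are polynomially solvable at bandwidth 1 and strongly co-**NP**-complete at bandwidth 2. The hardness at bandwidth 3 comes from a single $m\times m$ matrix that either is a $P$-matrix of handicap at most $2^{-m}$ or is not semimonotone. Hence recognizing $P_*(\kappa)$-matrices is co-**NP**-hard for every fixed $\kappa>0$. We also show that, even among $P$-matrices, it is **NP**-hard to distinguish handicap at most $2^{-m/2}$ from handicap at least $2^{m/2}$.

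**Key words.** $P$-, $P_0$-, $P_*(\kappa)$-, $R_0$-, semimonotone, sufficient, nondegenerate matrices – band matrices – handicap – **NP**-completeness

## 1. Introduction

Much of the theory of the linear complementarity problem (LCP) is organized by matrix classes [3]. For example, the $P$-matrices are those whose LCP has a unique solution for every right-hand side, and the column sufficient matrices are those whose solution sets are always convex. The running time of interior-point methods is governed by the *handicap* [5,10]. For an $m\times m$ matrix $M$ and a vector $u$, let $\sigma_+(u)$ be the sum of the positive numbers among $u_i[Mu]_i$, and let $-\sigma_-(u)$ be the sum of the negative ones. The handicap is

$$\hat\kappa(M):=\inf\{\kappa\ge0:\ \sigma_-(u)\le(1+4\kappa)\sigma_+(u)\ \text{ for all }u\in\Re^m\},$$

and $P_*(\kappa)$ is the class of matrices with $\hat\kappa(M)\le\kappa$. Thus $P_*(0)$ consists of the positive semidefinite matrices, symmetric or not, and can be recognized in polynomial time.

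Most of the other classes are hard to recognize. Co-**NP**-completeness was proved for nondegenerate matrices by Chandrasekaran et al. [2], for copositive matrices by Murty and Kabadi [12], and for $P$-matrices by Coxson [4]. Tseng [14] added the $P_0$-, $R_0$-, semimonotone, strictly semimonotone, and column sufficient matrices. His main reduction uses one matrix for the $P$- and column sufficient classes and another for the strictly semimonotone class, and he asked whether one matrix could serve for both.

Recently Ma, Végh, and Vladu [11, Thms. 1.3, 1.4] showed that every class between $P$ and $P_0$ is co-**NP**-hard to recognize. They also showed that approximating $1+4\hat\kappa(M)$ is as hard as approximating MAX-CUT, already for triangular $P$-matrices, which rules out factors below $17/16$ unless $\mathbf P=\mathbf{NP}$. They left stronger inapproximability open, and asked in particular about $\log(2+\hat\kappa(M))$. In the other direction, E.-Nagy and Végh [7, Thm. 1.2] proved that a finite handicap is at most $2^{O(\Lambda)}$, where $\Lambda$ is the encoding length of the rational matrix $M$. For tridiagonal matrices, there are polynomial algorithms for testing copositivity [1] and for solving the $P$-matrix LCP [9].

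In this paper we strengthen Tseng's results and locate the point at which hardness begins. Say that $M$ has *bandwidth* $\omega$ if $M_{ij}=0$ whenever $|i-j|>\omega$. We obtain the following classification (Cors. 1, 3, 4).

| Class | Polynomial time | Strongly co-**NP**-complete |
|---|---|---|
| $P$, $P_0$, column sufficient, sufficient, semimonotone, strictly semimonotone | $\omega\le2$ | $\omega\ge3$ |
| $R_0$, nondegenerate | $\omega\le1$ | $\omega\ge2$ |

The hardness in the first row uses one matrix, which answers Tseng's question. It applies to every class that lies between the $P$-matrices of handicap at most $2^{-m}$ and the semimonotone matrices. This widens the range of [11, Thm. 1.3] at both ends, and it covers $P_*(\kappa)$ for every fixed $\kappa>0$. A variant of the matrix shows that, for some $c>0$, it is **NP**-hard to approximate $\log_2(2+\hat\kappa(M))$ within a factor $c\Lambda$ on rational $P$-matrices (Cor. 2). By [7], this is best possible up to the constant.

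Several ingredients come from earlier work. Murty and Kabadi [12] encode subset sums by squares of linear forms together with products of variables. In our reduction the products enter through a skew-symmetric term, which keeps the matrix nearly positive semidefinite. Carrying partial sums along a chain of variables is a standard device, and Del Pia and Khajavirad [6] reduce from subset sum to prove strong hardness of box-constrained quadratic programming at treewidth two. Our algorithms split an index set at its last gap, as Gärtner and Sprecher [9] do.

Throughout, $\|\cdot\|$ is the Euclidean norm, $u\circ v$ is the componentwise product, $e_i$ is the $i$th unit vector, $e$ is the vector of ones, and $\alpha^+:=\max\{\alpha,0\}$. We write $[s,t]:=\{s,\dots,t\}$. The principal submatrix of $M$ indexed by $J$ is $M_{JJ}$, and the empty matrix has determinant 1. A *run* of $J$ is a maximal interval of integers contained in $J$. We use freely the polynomial solvability of linear programs and the polynomial bound on the size of their vertex solutions [13].

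## 2. $P$-, $P_0$-, $P_*(\kappa)$-, sufficient, and semimonotone matrices

We recall the classes from [3]. A matrix $M$ is in $P$ (in $P_0$) if its principal minors are positive (nonnegative). Equivalently, $M\in P$ if $u\circ Mu\le0$ implies $u=0$. It is *column sufficient* if $u\circ Mu\le0$ implies $u\circ Mu=0$, and *sufficient* if both $M$ and $M^T$ are column sufficient. It is *strictly semimonotone*, written $M\in E$, if $u\ge0$ and $u\circ Mu\le0$ imply $u=0$. It is *semimonotone*, written $M\in E_0$, if no nonzero $u\ge0$ has $[Mu]_i<0$ for all $i$ with $u_i>0$.

We have $P\subseteq E\subseteq E_0$ and $P_0\subseteq E_0$. Every $P$-matrix is sufficient, every $P_*(\kappa)$-matrix is column sufficient, and every column sufficient matrix is in $P_0$. For a class $\mathcal C$ and a fixed $\omega$, we consider the following problem.

NOT-MEMBER$(\mathcal C,\omega)$
*Instance:* A square integer matrix $M$ of bandwidth $\omega$.
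*Question:* Is $M\notin\mathcal C$?

We reduce from the following **NP**-complete problem [8].

SUBSET-SUM
*Instance:* Positive integers $\ell$ and $a_1,\dots,a_n,b<2^\ell$, with $a_1,\dots,a_n,b$ written as $\ell$-bit strings.
*Question:* Is there $\xi\in\{0,1\}^n$ with $\sum_ia_i\xi_i=b$?

We first turn an instance into a homogeneous linear system. The variables come in triples $(s,p,q)$. A *step* links one triple to the next triple $(s',p',q')$, and is of one of four kinds:

$$
\begin{array}{llll}
\text{split:}& s'-s=0,& p'+q'-q=0;&\\
\text{add}(\beta):& s'-s-\beta p=0,& p'-2p=0,& q'-q=0;\\
\text{halve:}& s'-s=0,& 2p'-p=0,& q'-q=0;\\
\text{merge:}& s'-s=0,& p'-p-q=0,& q'-p'=0.
\end{array}
$$

The first triple satisfies $s=0$ and $p-q=0$. For $i=1,\dots,n$ in turn, we perform the following group of steps:

1. one split;
2. $\ell$ steps add$(\beta)$, where $\beta$ runs through the bits of $a_i$, least significant first;
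3. $\ell$ halve steps;
4. one merge.

We then perform $\ell$ steps add$(-\beta)$, where $\beta$ runs through the bits of $b$ in the same order. Finally, we require $s=0$ in the last triple.

List the triples consecutively in a vector $x\in\Re^d$, where $d=3(n(2\ell+2)+\ell+1)$, and write the equations as $Bx=0$. Each equation involves only variables from a window of four consecutive positions. The absolute values in each row of $B$ sum to at most 3. In each column they sum to at most 5, and their squares sum to at most 9. In particular, the largest eigenvalue of $B^TB$ is at most $3\cdot5=15$.

Let $\Pi$ be the set of positions of the variables $p'$ of the split steps. For $i\in\Pi$, position $i+1$ holds the corresponding $q'$. Call $x$ *admissible* if $Bx=0$ and $x_ix_{i+1}=0$ for all $i\in\Pi$.

**Lemma 1.** *(i) An admissible $x$ with $x_d=0$ is zero.*

*(ii) If the answer to* SUBSET-SUM *is yes, there is an admissible $x\ge0$ with $x_d=1$.*

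*(iii) If the answer is no, then with $\Gamma:=18\cdot4^{4d}$, every $x\in\Re^d$ satisfies*

$$\|x\|^2\le\Gamma\big(\|Bx\|^2+\tau(x)\big),\qquad\text{where }\ \tau(x):=\sum_{i\in\Pi}\big|x_i([B^TBx]_i+x_{i+1})\big|.\tag{1}$$

*Proof.* Consider the solutions of all equations but the last. They are parametrized linearly by the common value $z$ of $p$ and $q$ in the first triple and by the values $\xi_1,\dots,\xi_n$ of $p'$ at the splits. Indeed, the four parts of the $i$th group act as follows:

$$(s,z,z)\to(s,\xi_i,z-\xi_i)\to(s+a_i\xi_i,2^\ell\xi_i,z-\xi_i)\to(s+a_i\xi_i,\xi_i,z-\xi_i)\to(s+a_i\xi_i,z,z).$$

The last triple is $(\sum_ia_i\xi_i-bz,\,2^\ell z,\,z)$. So $x_d=z$, and $x$ is admissible exactly when $\xi_i\in\{0,z\}$ for all $i$ and $\sum_ia_i\xi_i=bz$. This gives (i). For (ii), take $z=1$ and a solution $\xi$. All $p$ and $q$ are then nonnegative, while $s$ increases from 0 to $b$ and then decreases to 0.

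If the answer is no, the only admissible vector is 0. Given $x$, choose from each pair $\{i,i+1\}$, $i\in\Pi$, an index $j$ with the smaller $|x_j|$, and let $Z$ be the set of chosen indices. The integer matrix $G:=B^TB+\sum_{j\in Z}e_je_j^T$ is positive definite, because any vector in its null space is admissible. Its determinant is at least 1 and its eigenvalues are at most 16, so its least eigenvalue is at least $1/C$, where $C:=16^d$. Since $\|B^TBx\|\le4\|Bx\|$, we obtain

$$
\begin{aligned}
\|x\|^2\le C\,x^TGx&\le C\Big(\|Bx\|^2+\sum_{i\in\Pi}|x_ix_{i+1}|\Big)\\
&\le C\big(\|Bx\|^2+\tau(x)+4\|x\|\,\|Bx\|\big)\\
&\le C\|Bx\|^2+C\tau(x)+\tfrac12\|x\|^2+8C^2\|Bx\|^2 .
\end{aligned}
$$

Rearranging gives (1), as $\Gamma=18C^2$. ∎

We next append a chain of halving variables, which simulates an exponentially small perturbation using bounded entries. For $u=(x,w_1,\dots,w_h)$, put $w_0:=x_d$ and $r_j:=2w_j-w_{j-1}$. Define a symmetric matrix $Q_h$ and a skew-symmetric matrix $K$ by

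$$u^TQ_hu=\|Bx\|^2+\sum_{j=1}^hr_j^2,\qquad K:=\sum_{i\in\Pi}(e_ie_{i+1}^T-e_{i+1}e_i^T),$$

where $K$ is padded with zeros to the order required.

**Theorem 1.** *Consider an instance of* SUBSET-SUM *and a rational $\delta\in(0,1]$. Let*

$$k:=5d+7,\quad L:=4d+3+k,\quad L':=L+k+3,\quad m:=d+L,\quad m':=d+L'+1,$$

$$M:=Q_L+K-e_me_m^T,\qquad H:=Q_{L'}+K+\delta e_{d+L'}e_{d+L'}^T,\qquad M':=\begin{bmatrix}H&0\\ e_{d+L}^T&1\end{bmatrix}.\tag{2}$$

*Then $M$ has bandwidth 3, and so does $M'$ once its last index is moved to follow index $d+L$. The entries of $M$, and those of $M'$ when $\delta=1$, are integers of absolute value at most 10. The matrix $M'$ is always a $P$-matrix. Moreover, the following are equivalent:*

*(a) The answer to* SUBSET-SUM *is yes.*

*(b) $M$ is not semimonotone.*

*(c) $M\notin P$ or $\hat\kappa(M)>2^{-m}$.*

*(d) $\hat\kappa(M')\ge2^{m'/2}/\delta$.*

*(e) $\hat\kappa(M')>2^{-m'/2}$.*

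*Proof.* The matrix $Q_h$ is the Gram matrix of integer columns of squared norm at most 9, and each of its linear forms is supported on four consecutive positions. Its last diagonal entry is 4. This gives the claims about entries and bandwidth. Moving the last index of $M'$ only stretches the link between $w_L$ and $w_{L+1}$ to length 2. Note also that $m\le2k$ and $m'=3k$.

Suppose $u\circ Hu\le0$. Summing the components gives $Bx=0$, $r_j=0$ for all $j$, and $w_{L'}=0$. Hence $x_d=0$ and $Hu=Ku$. The components $i$ and $i+1$ of $u\circ Ku$ are $\pm x_ix_{i+1}$ for $i\in\Pi$, so $x$ is admissible. By Lemma 1(i), $u=0$. Thus $H\in P$, and $M'\in P$ because it is block triangular.

(a) ⇒ (b). Take $x$ from Lemma 1(ii), and let $w_j:=2^{-j}$. Then $u=(x,w)\ge0$ and $u^TMu=-4^{-L}<0$. The support $J$ of $u$ contains no pair $\{i,i+1\}$ with $i\in\Pi$, so $M_{JJ}$ is symmetric. Let $v$ minimize $v^TM_{JJ}v$ subject to $v\ge0$ and $\|v\|=1$, and let $\lambda<0$ be the minimum value. The optimality conditions give $[M_{JJ}v]_i=\lambda v_i<0$ whenever $v_i>0$. Extending $v$ by zeros shows that $M\notin E_0$.

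(a) ⇒ (d). Take the same $x$, let $w_j:=2^{-j}$ for $j\le L'$, and let the last variable be $y:=-w_L/2$. Both $Q_{L'}(x,w)$ and $(x,w)\circ K(x,w)$ vanish. So for $u=(x,w,y)$, the only nonzero components of $u\circ M'u$ are

$$\delta w_{L'}^2=\delta4^{-L'}\qquad\text{and}\qquad y(w_L+y)=-4^{-L-1}.$$

Hence $1+4\hat\kappa(M')\ge4^{k+2}/\delta$, and $\hat\kappa(M')\ge4^k/\delta\ge2^{m'/2}/\delta$.

(b) ⇒ (c) holds since $P\subseteq E_0$, and (d) ⇒ (e) is clear.

(c) ⇒ (a) and (e) ⇒ (a). Assume that the answer is no. Let $A$ be either $M$ or $M'$, and let $u$ be an arbitrary vector of the corresponding dimension. We have

$$w_L=2^{-L}x_d+\sum_{j=1}^L2^{-(L-j+1)}r_j .$$

Put $R:=\sum_{j=1}^Lr_j^2$. The Cauchy–Schwarz inequality gives $w_L^2\le2\cdot4^{-L}\|x\|^2+\frac23R$. Since $y^2+yw_L\ge-w_L^2$, both choices of $A$ satisfy

$$u^TAu\ge\|Bx\|^2+R-w_L^2\ge\|Bx\|^2+\tfrac13R-2\cdot4^{-L}\|x\|^2 .$$

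Let $\sigma:=\sum_i|u_i[Au]_i|$. For $i\in\Pi$ we have $[Au]_i=[B^TBx]_i+x_{i+1}$, so $\tau(x)\le\sigma$. Put $\varepsilon:=2\cdot4^{-L}\Gamma=36\cdot4^{-k-3}<4^{-k}$. Then (1) yields

$$u^TAu\ge(1-\varepsilon)\|Bx\|^2+\tfrac13R-\varepsilon\sigma.\tag{3}$$

In particular, $\sigma_+(u)-\sigma_-(u)\ge-\varepsilon(\sigma_+(u)+\sigma_-(u))$. Therefore

$$\sigma_-(u)\le\frac{1+\varepsilon}{1-\varepsilon}\,\sigma_+(u)\le(1+4\varepsilon)\sigma_+(u),$$

and $\hat\kappa(A)<4^{-k}$. Since $4^{-k}\le\min\{2^{-m},2^{-m'/2}\}$, statement (e) fails and $\hat\kappa(M)\le2^{-m}$.

Finally, suppose $u\circ Mu\le0$. Then $u^TMu=-\sigma$, and (3) forces $\sigma=0$, $Bx=0$, and $R=0$. By (1), $x=0$, and then $w=0$. Thus $M\in P$, and (c) fails too. ∎

**Corollary 1.** *Let $\mathcal C\subseteq E_0$ be a class that contains, for all sufficiently large $m$, every $m\times m$ $P$-matrix of handicap at most $2^{-m}$. Then* NOT-MEMBER$(\mathcal C,3)$ *is **NP**-hard, even for entries of absolute value at most 10. This applies to $P_*(\kappa)$ for every fixed $\kappa>0$. For the classes $P$, $P_0$, $E$, $E_0$ and for the column sufficient and the sufficient matrices, the restricted problem is **NP**-complete.*

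*Proof.* The matrix $M$ in (2) is computable in polynomial time, and we can make $m$ large by increasing $\ell$. By Theorem 1, $M\notin\mathcal C$ exactly when the answer to SUBSET-SUM is yes. Membership in **NP** is shown in [14, Cors. 1, 2]. For sufficient matrices, apply the certificate for column sufficiency to $M$ or $M^T$. ∎

**Corollary 2.** *(i) Among $m\times m$ integer $P$-matrices of bandwidth 3 with entries of absolute value at most 10, it is **NP**-hard to distinguish handicap at most $2^{-m/2}$ from handicap at least $2^{m/2}$.*

*(ii) There is $c>0$ such that, among rational $P$-matrices of bandwidth 3, it is **NP**-hard to distinguish handicap at most 1 from handicap at least $2^{2c\Lambda}$, where $\Lambda$ is the encoding length. Hence it is **NP**-hard to approximate $\log_2(2+\hat\kappa)$ on these matrices within a factor $c\Lambda$.*

*Proof.* Permuting rows and columns simultaneously preserves both the $P$-property and the handicap, so we may use the banded form of $M'$. For (i), take $\delta=1$. For (ii), take $\delta=2^{-(m')^2}$. Then $\Lambda=O((m')^2)$, and the handicap is either at most 1 or at least $2^{(m')^2}$. For a suitable $c$, the value of $\log_2(2+\hat\kappa)$ is therefore either less than 2 or at least $2c\Lambda$. ∎

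## 3. Pentadiagonal $P$-, $P_0$-, sufficient, and semimonotone matrices

We now show that the bandwidth in Theorem 1 cannot be lowered, unless $\mathbf P=\mathbf{NP}$. We first reduce all six recognition problems to those for $P$ and $E$ without increasing the bandwidth. Parts (i) and (ii) below use a diagonal shift as in [14, Thm. 2], but in the opposite direction. Part (iii) shows that a failure of column sufficiency can be detected by a perturbation inside the band.

**Theorem 2.** *Consider an $m\times m$ integer matrix $M$ of bandwidth $\omega$, with entries of absolute value at most $\mu$, where $\mu\ge1$. Let $\Delta:=(m\mu)^m$ and $\eta:=1/(2^m\Delta)$. Then:*

*(i) $M\in P_0$ if and only if $M+\eta I\in P$.*

*(ii) $M\in E_0$ if and only if $M+\eta I\in E$.*

*(iii) $M$ is column sufficient if and only if $M\in P_0$ and*

$$M+(e_j\pm\eta e_k)e_j^T\in P_0\quad\text{for both signs and all }j,k\text{ with }0<|j-k|\le\omega.\tag{4}$$

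*Proof.* The number $\Delta$ bounds the absolute value of every determinant of order at most $m$ whose entries are at most $\mu$ in absolute value. For a diagonal matrix $D$, we have

$$\det(A+D)=\sum_S\det(A_{SS})\prod_{i\notin S}D_{ii}.\tag{5}$$

So adding a nonnegative diagonal matrix preserves $P_0$.

(i) If $M\in P_0$, then (5) gives $M+\eta I\in P$. Otherwise $\det M_{JJ}\le-1$ for some $J$, and (5) gives $\det(M_{JJ}+\eta I)\le-1+(2^m-1)\eta\Delta<0$.

(ii) If $M\in E_0$, then $M+\eta I\in E$ by the definitions. Otherwise the polyhedron $\{v\ge0:M_{JJ}v\le-e\}$ is nonempty for some $J\ne\emptyset$. Any vertex $v$ is nonzero and, by Cramer's rule, satisfies $v\le\Delta e$. Then $(M_{JJ}+\eta I)v\le0$, so $M+\eta I\notin E$.

(iii) Suppose $M$ is column sufficient. Then $M\in P_0$, and the principal minors in (4) that omit $j$ or $k$ are nonnegative. For $J\ni j,k$, put $A:=M_{JJ}+e_je_j^T$. The corresponding minor in (4) equals

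$$\det A\pm\eta\,[\operatorname{adj}A]_{jk}.$$

Here $\det A$ is a nonnegative integer. The cofactor $[\operatorname{adj}A]_{jk}$ does not involve column $j$, so it is a minor of $M$ up to sign. If $\det A\ge1$, the expression is therefore positive. If $\det A=0$, let $u$ be column $k$ of $\operatorname{adj}A$, extended by zeros. Then $Au_J=0$, so $u\circ Mu=-u_j^2e_j$. Column sufficiency gives $u_j=[\operatorname{adj}A]_{jk}=0$, and the minor is zero.

Conversely, suppose $M\in P_0$ is not column sufficient. Among the vectors $u$ with $0\ne u\circ Mu\le0$, choose one with minimal support $J$, and fix $h$ with $u_h[Mu]_h<0$. Let $D$ be the diagonal matrix with $D_{ii}:=-[Mu]_i/u_i\ge0$ for $i\in J$, and let $A:=M_{JJ}+D$. Then $Au_J=0$ and $D_{hh}>0$.

If $Av=0$ and $v_h\ne0$, then $v\circ M_{JJ}v=-v\circ Dv$ is nonpositive and nonzero. By minimality,

$$\text{every null vector }v\text{ of }A\text{ with }v_h\ne0\text{ has support }J.\tag{6}$$

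If the null space of $A$ had dimension at least 2, it would contain some $v\ne0$ with $v_h=0$. Subtracting a suitable multiple of $v$ from $u_J$ would then contradict (6). Hence $A$ has corank 1, and $\operatorname{adj}A=u_Jy^T$ for some $y\ne0$.

Both $A$ and $A-D_{hh}e_he_h^T$ are in $P_0$, and

$$0=\det A=\det(A-D_{hh}e_he_h^T)+D_{hh}[\operatorname{adj}A]_{hh}.$$

The two terms on the right are nonnegative, so $y_h=0$. Thus $J_0:=\{i\in J:y_i=0\}$ contains $h$ and is a proper subset of $J$. If $A$ were block diagonal with respect to $J_0$ and $J\setminus J_0$, then setting the components of $u_J$ outside $J_0$ to zero would contradict (6). So there are $j\in J_0$ and $k\in J\setminus J_0$ with $|j-k|\le\omega$. For these indices,

$$\det\big(A+(e_j\pm\eta e_k)e_j^T\big)=u_j(y_j\pm\eta y_k)=\pm\eta u_jy_k,$$

which is negative for one of the signs. Since adding $D$ preserves $P_0$, condition (4) fails. ∎

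The next result rests on the following observation. If index $s-1$ is deleted from a matrix of bandwidth 2, then the only entries linking the two sides are $M_{s-2,s}$ and $M_{s,s-2}$. The effect of everything on the left can then be summarized by one number.

**Theorem 3.** *Consider an $m\times m$ rational matrix $M$ of bandwidth 2. Whether $M\in P$ and whether $M\in E$ can both be decided in polynomial time.*

*Proof.* Let $M_t$ be the leading $t\times t$ submatrix of $M$. For $s\le t$ and $I=[s,t]$, let

$$N_{s,t}(c):=M_{II}-c\,e_se_s^T,$$

with rows and columns indexed by $I$. Both classes are closed under taking principal submatrices. So we test $M_1,M_2,\dots$ in turn and stop at the first failure.

*The class $P$.* Write $\phi(J):=\det M_{JJ}$. Suppose that $M_{t-1}\in P$ and that we know

$$\rho_h:=\max\{\phi(J\setminus\{h\})/\phi(J):\ h\in J\subseteq[1,h]\}$$

for all $h<t$. A set $J$ with largest element $t$ has the form $J=S\cup[s,t]$, where $[s,t]$ is its last run and $S\subseteq[1,s-2]$. Taking the Schur complement of $M_{SS}$ gives

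$$\phi(J)=\phi(S)\det N_{s,t}(c),\qquad\phi(J\setminus\{t\})=\phi(S)\det N_{s,t-1}(c),\tag{7}$$

where $N_{t,t-1}(c)$ is the empty matrix and

$$c=\begin{cases}M_{s,s-2}M_{s-2,s}\,\phi(S\setminus\{s-2\})/\phi(S)&\text{if }s-2\in S,\\0&\text{otherwise.}\end{cases}$$

Let $C_s:=\{0,\ M_{s,s-2}M_{s-2,s}\rho_{s-2}\}$ for $s\ge3$, and let $C_s:=\{0\}$ for $s\le2$. As $S$ varies, $c$ stays in the convex hull of $C_s$ and attains every element of $C_s$.

The determinants in (7) are affine in $c$, and $\phi(S)>0$. Hence $M_t\in P$ if and only if $\det N_{s,t}(c)>0$ for all $s\le t$ and $c\in C_s$. A ratio of affine functions is monotone on any interval where its denominator is positive, so in that case

$$\rho_t=\max_{s\le t,\ c\in C_s}\frac{\det N_{s,t-1}(c)}{\det N_{s,t}(c)}.$$

Each $\rho_t$ is a ratio of two minors of $M$ and so has polynomial size. The whole test evaluates $O(m^2)$ determinants of matrices of polynomial size.

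*The class $E$.* For $\beta\in\Re$, let

$$U_h(\beta):=\{u\in\Re^h:\ u\ge0,\ u\circ(M_hu-\beta e_h)\le0\}.$$

Suppose $M_h\in E$. The set $U_h(1)$ is the union, over $J\subseteq[1,h]$, of the polyhedra

$$\{u\ge0:\ u_i=0\ (i\notin J),\ \ [M_hu-e_h]_i\le0\ (i\in J)\}.$$

These polyhedra are bounded, since a nonzero recession direction would contradict $M_h\in E$. So $\rho_h:=\max\{u_h:u\in U_h(1)\}$ is attained at a vertex of one of them, and it has polynomial size. We have $U_h(\beta)=\{0\}$ for $\beta\le0$ and $U_h(\beta)=\beta U_h(1)$ for $\beta>0$. Thus

$$\max\{u_h:u\in U_h(\beta)\}=\beta^+\rho_h.\tag{8}$$

Now suppose that $M_{t-1}\in E$ and that we know $\rho_h$ for all $h<t$. Put

$$c_s:=(-M_{s,s-2})^+(-M_{s-2,s})^+\rho_{s-2}\quad(s\ge3),\qquad c_1:=c_2:=0 .$$

We claim that, for any $\beta$ and any $\theta>0$, there is $u\in U_t(\beta)$ with $u_t=\theta$ if and only if, for some $s\le t$, the following linear system is feasible:

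$$v\ge0,\qquad N_{s,t}(c_s)v\le\beta e_t,\qquad v_t=\theta.\tag{9}$$

Given $u$, let $I=[s,t]$ be the last run of its support, and let $v:=u_I$. If $s\ge3$, then $(u_1,\dots,u_{s-2})\in U_{s-2}(-M_{s-2,s}u_s)$. By (8), $M_{s,s-2}u_{s-2}\ge-c_su_s$. So for every $s$ we have $N_{s,t}(c_s)v\le[M_tu]_I\le\beta e_t$, and (9) holds.

Conversely, given $v$ satisfying (9), put $u_I:=v$. If $c_s=0$, set all other components of $u$ to zero. If $c_s>0$, set $u_{s-1}:=0$ and choose $(u_1,\dots,u_{s-2})\in U_{s-2}(-M_{s-2,s}v_s)$ attaining the maximum in (8). In both cases $[M_tu]_I=N_{s,t}(c_s)v$, and so $u\in U_t(\beta)$. This proves the claim.

Since $M_{t-1}\in E$, any nonzero $u\in U_t(0)$ has $u_t>0$. Therefore $M_t\in E$ if and only if (9) with $\beta=0$ and $\theta=1$ is infeasible for every $s\le t$. In that case, the claim with $\beta=1$ gives

$$\rho_t=\max_{s\le t}\ \max\{v_t:\ v\ge0,\ N_{s,t}(c_s)v\le e_t\}.$$

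The whole test solves $O(m^2)$ linear programs of polynomial size. ∎

**Corollary 3.** *The problem* NOT-MEMBER$(\mathcal C,2)$ *is solvable in polynomial time when $\mathcal C$ is $P$, $P_0$, $E$, $E_0$, or the class of column sufficient or of sufficient matrices.*

*Proof.* The matrices in Theorem 2 have polynomial size and, for $\omega=2$, bandwidth 2. Part (iii) calls for $O(m)$ tests of membership in $P_0$. After clearing denominators, part (i) reduces each of them to a test of membership in $P$. Now apply Theorem 3. For sufficiency, test both $M$ and $M^T$. ∎

## 4. $R_0$- and nondegenerate matrices

A matrix $M$ is *nondegenerate* if its principal minors are nonzero or, equivalently, if $u\circ Mu=0$ implies $u=0$. It is an *$R_0$-matrix* if $u\ge0$, $Mu\ge0$, and $u\circ Mu=0$ together imply $u=0$. The reduction in [14, Thm. 3] is from the knapsack problem, and it has a full row and column and large entries. We obtain bandwidth 2 and small entries by starting from the following **NP**-complete problem. We encode its sets by products of primes, as is usual for the subset product problem [8].

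EXACT-COVER
*Instance:* Three-element subsets $S_1,\dots,S_n$ of $[1,g]$.
*Question:* Do some of these sets partition $[1,g]$?

Let $\pi_1,\dots,\pi_g$ be the first $g$ odd primes, let $a_t:=\prod_{j\in S_t}\pi_j$, and let $N:=2n+g$. Put

$$\alpha_t:=\begin{cases}2,&1\le t\le n,\\1/\pi_{t-n},&n<t\le n+g,\\1/2,&n+g<t\le N,\end{cases}\qquad\beta_t:=2a_t\quad(t\le n),\qquad f(\lambda):=\frac1{\lambda-1}.$$

The variables are

$$u=(z_1,v_1,z_2,v_2,\dots,z_n,v_n,v_{n+1},\dots,v_{N-1}),$$

and we set $v_0:=v_N:=0$. For $1\le t\le N$, define the linear form

$$F_t:=f(\alpha_t)(v_t-v_{t-1})-v_{t-1}+(f(\beta_t)-f(\alpha_t))z_t,$$

where the last term is omitted for $t>n$. Let $\nu_t$ be the least common denominator of the coefficients of $F_t$.

**Theorem 4.** *Consider an instance of* EXACT-COVER. *Let $M$ be the matrix for which the components of $Mu$ corresponding to $z_t$ and $v_t$ are, respectively,*

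$$v_t-v_{t-1}-z_t\qquad\text{and}\qquad\nu_t\nu_{t+1}(F_t-F_{t+1}).\tag{10}$$

*Then $M$ has bandwidth 2 and integer entries bounded in absolute value by a polynomial in $g$. Moreover, the following are equivalent:*

*(a) The answer to* EXACT-COVER *is yes.*

*(b) $M$ is not an $R_0$-matrix.*

*(c) $M$ is degenerate.*

*Proof.* The row of $z_t$ involves only $v_{t-1},z_t,v_t$, and the row of $v_t$ involves only $v_{t-1},z_t,v_t,z_{t+1},v_{t+1}$. So the bandwidth is 2. The bound on the entries follows from $\pi_g=O(g\log g)$.

Suppose that $z_t\in\{0,v_t-v_{t-1}\}$ for all $t\le n$. Put $\lambda_t:=\beta_t$ if $t\le n$ and $z_t\ne0$, and $\lambda_t:=\alpha_t$ otherwise. Then $F_t=f(\lambda_t)(v_t-v_{t-1})-v_{t-1}$. So for any real $\gamma$,

$$F_t=\gamma\iff v_t+\gamma=\lambda_t(v_{t-1}+\gamma).\tag{11}$$

(a) ⇒ (b). Let $I$ index a partition of $[1,g]$. Choose $\lambda_t:=\beta_t$ for $t\in I$ and $\lambda_t:=\alpha_t$ otherwise, so that $\lambda_1\cdots\lambda_N=1$. Put $v_t:=\lambda_1\cdots\lambda_t-1$. This sequence increases strictly from $v_0=0$ to $v_n$ and then decreases to $v_N=0$. Put $z_t:=v_t-v_{t-1}$ for $t\in I$ and $z_t:=0$ otherwise. Then $0\ne u\ge0$.

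By (11), $F_t=1$ for all $t$, so the components of $Mu$ corresponding to the $v_t$ vanish. The component corresponding to $z_t$ is nonnegative, and it vanishes if $z_t>0$. Thus $M$ is not an $R_0$-matrix.

(b) ⇒ (c) follows from the definitions.

(c) ⇒ (a). Let $u\ne0$ satisfy $u\circ Mu=0$. By (10), $z_t\in\{0,v_t-v_{t-1}\}$ for all $t\le n$. Hence $v\ne0$, and (11) applies. Choose $i,j$ with $j\ge i+2$ such that $v_i=v_j=0$ and $v_t\ne0$ for $i<t<j$. By (10), the forms $F_{i+1},\dots,F_j$ have a common value $\gamma$. We have $\gamma\ne0$, since otherwise (11) gives $v_{i+1}=0$. Applying (11) for $t=i+1,\dots,j$ gives

$$\lambda_{i+1}\cdots\lambda_j=1.$$

The factors with $t\le n$ are even integers, and the others are less than 1. So the product includes factors of both kinds. To cancel the powers of 2 it must include a factor $1/2$, and hence it includes all of $1/\pi_1,\dots,1/\pi_g$. Let $I:=\{t\in[i+1,n]:\lambda_t=\beta_t\}$. Comparing odd parts gives $\prod_{t\in I}a_t=\pi_1\cdots\pi_g$. By unique factorization, the sets $S_t$ with $t\in I$ partition $[1,g]$. ∎

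**Corollary 4.** *Let $\mathcal C$ be the class of $R_0$-matrices or the class of nondegenerate matrices. Then* NOT-MEMBER$(\mathcal C,2)$ *is strongly **NP**-complete, and* NOT-MEMBER$(\mathcal C,1)$ *is solvable in polynomial time.*

*Proof.* The first claim follows from Theorem 4 and from membership in **NP** [14, Cor. 3].

Now let $M$ be an $m\times m$ tridiagonal matrix. Each $M_{JJ}$ is block diagonal, with one block for each run of $J$. So $M$ is nondegenerate if and only if $\det M_{II}\ne0$ for the $O(m^2)$ intervals $I$.

Call an interval $I$ *active* if $M_{II}v=0$ has a solution $v\ge e$. This can be tested by linear programming. We claim that $M$ is not an $R_0$-matrix if and only if there are active intervals $[s_1,t_1],\dots,[s_k,t_k]$, with $k\ge1$ and $s_{h+1}=t_h+2$ for $h<k$, such that:

1. $s_1=1$ or $M_{s_1-1,s_1}\ge0$;
2. $t_k=m$ or $M_{t_k+1,t_k}\ge0$;
3. for each $i=t_h+1$ with $h<k$, there are $\xi,\zeta>0$ with $M_{i,i-1}\xi+M_{i,i+1}\zeta\ge0$.

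Given a nonzero $u\ge0$ with $Mu\ge0$ and $u\circ Mu=0$, take the runs of its support from the left, stopping at the first gap of length at least 2 or when the runs are exhausted. These runs are active, and conditions 1–3 follow from $Mu\ge0$. Conversely, given such intervals, place a positive null vector on each of them and zeros elsewhere. Rescale these vectors from left to right so that the inequalities in condition 3 hold with $\xi=u_{i-1}$ and $\zeta=u_{i+1}$. The resulting nonzero vector satisfies $u\ge0$, $Mu\ge0$, and $u\circ Mu=0$.

Finding such a sequence of intervals is a reachability problem in a directed graph with $O(m^2)$ nodes. ∎

## 5. Further questions

Corollary 1 shows that $P_*(\kappa)$ is hard to recognize at bandwidth 3 for each fixed $\kappa>0$, but our algorithms do not decide membership in this class at bandwidth 1 or 2. We also do not know whether the entries in Theorem 4 can be bounded by an absolute constant, or whether the gap in Corollary 2 persists for the triangular matrices studied in [11]. Finally, one can ask for a classification in which the lower and upper bandwidths differ. For $P$-matrices, the first case to consider is lower bandwidth 2 and upper bandwidth 3.
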